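# The Optimal Error Exponent for Estimating Inertia and Grasp Geometry in Frictionless Planar Cooperative Manipulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately $n\ge2$ agents can learn the rotational inertia $J$ of a planar load, and the positions $r_j$ of their contact points relative to its center of mass, from noisy contact velocities. The load obeys the exact frictionless model of Franchi, Petitti, and Rizzo, and its initial rotational state is unknown. Forces are bounded by $F$, torques are bounded, and communication and computation are unrestricted. For an experiment of duration $T\to\infty$ with at most $T^2$ readings, the best possible error is
$$\exp\Big(-\frac{\lambda T}{2n+1}+o(T)\Big),\qquad \lambda^2=\frac FJ\sum_{j=1}^n|r_j|.$$
This holds for Gaussian noise and for adversarial bounded noise, of any fixed level. The exponent is approached by a feedback strategy that spins the load and uses an unstable grasp as an amplifier. The matching lower bound covers every adaptive strategy.

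## I. Introduction

In this paper, we find the limit of accuracy for the rotational parameters in the estimation problem of [1]. There, a team of agents applies wrenches to an unknown planar load and senses only the velocities of the contact points. The algorithms of [1] recover the parameters from exact data. They handle noise by least squares and consensus, and its effect is assessed mainly by simulation. This leaves open how much accuracy the same sensors and actuators can deliver in a given time.

Averaging reduces Gaussian noise at a polynomial rate, and need not reduce adversarial noise at all. We show that, when the mechanical model is exact, *(i)* the inertia and the whole grasp geometry can be estimated with exponentially small error; *(ii)* the best exponent is $\lambda/(2n+1)$, whatever the noise level; and *(iii)* an unknown initial state costs exactly one unit in the denominator, since there are only $2n$ parameters.

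These are statements about available information. The strategy needs exact actuation, delay-free communication, and heavy computation, so it does not meet the constant-complexity requirement of [1]. It does not confine the translation of the load. The lower bound allows centralized processing, and hence applies to all distributed algorithms as well.

*Related works:* Later work on cooperative load estimation removes explicit communication [2], uses local frames [3], or validates estimators on hardware [4]. To our knowledge, none of it identifies an optimal accuracy. Active identification under process noise yields polynomial rates [5], [6], and has been related to feedback coding [7]. Deterministic systems with observation noise are surveyed in [8]. Closest to our question, Horbelt and Timmer [9] report both exponential and power laws, mostly numerically, depending on the number of degrees of freedom. Hung [10] explains that shadowing limits parameter estimation in chaotic systems, and that information concentrates near tangencies of stable and unstable directions. Here we use feedback to create such tangencies, once for each parameter, and we prove that the resulting exponent is optimal.

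Several tools are borrowed. Alternating measurement and magnification is the idea of Schalkwijk and Kailath [11]. Generating area-preserving maps from drifts and kicks follows [12], [13]. Our reset phase adapts the moment method [14] and the iteration of Lebeau and Robbiano [15]. The lower bound combines a count in the style of estimation entropy [16] with Yomdin's reparametrization argument [17]. We prove the versions that we need.

## II. Model and Problem Statement

We identify the plane with $\mathbb C$. Let $r_j$ be the position of contact point $j$ relative to the center of mass, in the load frame whose first axis points along $r_1-r_2$. Let $\theta$ be the orientation of this frame, and $\omega=\dot\theta$. In the notation of [1], $\mathbf z_j+\mathbf z_C=e^{i\theta}r_j$. The dynamics is
$$m\dot v_C=\sum_j f_j,\qquad J\ddot\theta=\tau+\sum_j\operatorname{Im}(\bar r_je^{-i\theta}f_j).\tag{1}$$
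The forces and the total torque satisfy $|f_j|\le F$ and $|\tau|\le\tau_{\max}$, with $F,\tau_{\max}>0$. A *reading* returns, in a common inertial frame,
$$y_j=v_C+i\omega e^{i\theta}r_j+\text{noise},\qquad j=1,\dots,n.\tag{2}$$
Fix $\sigma>0$. In the *Gaussian model*, the real components of the noise are independent $\mathcal N(0,\sigma^2)$ variables. In the *bounded model*, each noise term is arbitrary, of modulus at most $\sigma$.

The vector $q=(J,r_1,\dots,r_n)$ has $2n$ real coordinates. The unknown $z=(\theta(0),\omega(0),q)$ lies in a known compact box $Z\subset\mathbb R^{2n+2}$ with nonempty interior, on which $J>0$ and $r_1-r_2>0$.

**Problem.** Choose the inputs on $[0,T]$ and at most $T^2$ reading times, as Borel functions of earlier readings, and output an estimate $\hat q$ of $q$.

In the Gaussian model, let $\pi_T(z,\varepsilon)$ be the probability that $|\hat q-q|\le\varepsilon$. In the bounded model, let it be $1$ if this holds for every admissible noise, and $0$ otherwise. Set
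$$\lambda(q)=\Big(\frac FJ\sum_j|r_j|\Big)^{1/2},\qquad \gamma(q)=\frac{\lambda(q)}{2n+1}.$$

**Theorem.** *In either noise model, the following hold for every $\epsilon>0$ as $T\to\infty$.*

*(a) There are strategies, using no knowledge of $m$ or $v_C(0)$, such that*
$$\inf_{z\in Z}\pi_T\big(z,e^{-(\gamma(q)-\epsilon)T}\big)\to1.$$
*They take $O(T)$ readings. They keep $|\omega|=O(1)$ in the bounded model, and $|\omega|=O(\sqrt{\log T})$ with probability tending to one in the Gaussian model.*

*(b) For all strategies, even if $m$ and $v_C(0)$ are known,*
$$\int_Z\pi_T\big(z,e^{-(\gamma(q)+\epsilon)T}\big)\,dz\to0.$$

*Remark.* The mass has to be left out. Changing $1/m$ by $h$ changes each $y_j$ by at most $nFTh$, so only polynomial accuracy is possible for $m$. Exactness of (1) is also needed, since an arbitrary torque disturbance of size $h$ can mask a change of order $h$ in $q$.

## III. Overview of the Strategy

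Constant forces turn the load into a pendulum, whose energy is the invariant used in [1, Prop. 6]. If every agent pushes toward the center of mass, the pendulum is inverted, and deviations grow at rate $\lambda$.

A *coarse phase* first spins the load, so that its angle can be read to a small constant accuracy. An *amplification phase* then balances the pendulum and reads off the digits of its initial displacement. Afterwards the state is very close to a known curve, but its position along that curve is poorly known. This uncertainty would spoil the next measurement. A short *reset phase* therefore bends the whole curve onto the stable manifold, where the uncertainty is harmless. One parameter is then written into the unstable coordinate and amplified in turn.

We fix $0<\kappa\le1/2$ and an integer $K\ge40$. Constants may depend on $\kappa$, $K$, and the problem data. The angle accuracy $\eta$ is a small constant, chosen after the constants of Sections V and VI. The current parameter accuracy is $\rho\le\rho_0$, where $\rho_0$ is chosen last, and $\ell=\log(1/\rho)$. No constant depends on $\rho$ or $T$. Holomorphic functions are real for real arguments. All propositions are proved in the Appendix.

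## IV. Coarse Phase

Let $\sigma_T=\sigma$ in the bounded model. In the Gaussian model, $\sigma_T=C\sigma\sqrt{\log T}$ bounds all noise terms with probability tending to one, and we work on that event. Rounding the readings to a grid of mesh $\sigma$ only changes constants, and makes the strategy Borel. Let $\Omega=\sigma_T/\varepsilon_0$, with $\varepsilon_0$ a small constant.

A constant torque, applied for a time $O(\Omega)$, gives $\Omega\le\omega\le C\Omega$. Since
$$y_1-y_2=i\omega e^{i\theta}(r_1-r_2)+O(\sigma_T),$$
a reading now gives $\theta$ modulo $2\pi$ within $O(\varepsilon_0)$.

Let the load coast for one time unit, with readings spaced by $1/(C\Omega)$. Unwrapping the angle gives $\omega$ within $O(\varepsilon_0)$. As $v_C$ is constant, subtracting two readings about half a turn apart gives each $r_j$ within $O(\varepsilon_0)$. A torque pulse followed by a second coast gives $J$ to the same accuracy.

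Let $e_j$ be the direction of the estimate of $r_j$, chosen arbitrarily if that estimate vanishes. Define $\mu>0$, $\beta$, and $b_j$ by
$$\mu^2e^{i\beta}=\frac FJ\sum_jr_j\bar e_j,\qquad b_j=\frac{e^{-i\beta}r_j}{J}.$$
Then $\mu=\lambda+O(\varepsilon_0)$ and $\beta=O(\varepsilon_0)$. We shall estimate
$$p=(\mu,\,1/J,\,b_2,\dots,b_n)\in\mathbb R^{2n}.$$
It determines $q$ in a Lipschitz way: $b_1$ follows from $\sum_jb_j\bar e_j=\mu^2/F$, and $\beta$ from $r_1-r_2>0$.

Choose the time unit so that the first estimate of $\mu$ equals $1+\kappa$. Then $\lambda\le1+2\kappa$. Let $\varphi(t)$ be the affine function whose value and slope at the end of this phase are the estimates of $\theta$ and $\omega$. Put
$$\psi=\theta+\beta-\varphi\pmod{2\pi},\qquad \psi=u+v,\quad\dot\psi=u-v.$$
Given the current estimate $\hat\mu$, the *collective input* $f_j=-F\hat\mu^{-2}e_je^{i\varphi}\bar w$, $\tau=0$, is admissible for $|w|\le1+\kappa$. It yields
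$$\ddot\psi=s^2\operatorname{Im}(we^{i\psi}),\qquad s=1+\nu=\mu/\hat\mu.\tag{3}$$
The only unknown parameter in (3) is $\nu$. We call the input $w=1$ *squeezing*. A torque and extra forces $e^{i\varphi}g_j$, $j\ge2$, add $\tau/J+\sum_{j\ge2}\operatorname{Im}(\bar b_je^{-i\psi}g_j)$ to the right side of (3).

**Result 1.** For any constants $\rho,\eta>0$, a phase of duration $o(T)$ achieves $|p-\hat p|_\infty,|u|,|v|\le\rho$. Every later reading taken with $|\dot\psi|\le1$ gives $\psi$ within $\eta$.

## V. Amplification Phase

A *gate* is the flow map of an admissible open-loop input, viewed as a function of the state $x$ and of a parameter offset $d$. For collective gates, $d=\nu$. For general gates, $d=p-\hat p$. A *$k$-jet* is the Taylor polynomial of degree $k$, at $(x,d)=(0,0)$, of a family of maps $x\mapsto X(x,d)$ that preserve area and orientation.

**Proposition 1.** *Fix $k\ge1$. For either kind of gate, the following hold uniformly for $\hat p$ in compact sets with $\hat\mu>0$.*

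1. *There are a time $T_k$ and a neighborhood of the identity such that, for all $k$-jets $X,Y$ in it, some gate $\Phi$ of duration $T_k$ satisfies $\Phi\circ X=Y$ as $k$-jets.*
2. *The $k$-jets in any compact set of jets fixing the origin are realized by gates of bounded duration.*

*Moreover, as $M\to\infty$, the $k$-jet $A_M(u,v)=(Mu,v/M)$ is realized by a collective gate of duration $\log M+O(\log\log M)$.*

To amplify, we repeatedly read $u$, subtract the reading, and apply $A_M$. The distortion in one step is far larger than the accuracy we want. However, it is a known function, and a gate of fixed duration keeps it from accumulating.

**Proposition 2.** *Let $a_0>0$ be small. Suppose that $|\nu|\le\rho$ and $|u|,|v|\le2\rho$. A collective feedback of duration at most $(1+\kappa)K\ell+O(1)$ determines the initial value of $u$ within $O(\rho^K)$.*

*It leaves the state within $O(\rho^K)$ of a point with $u=a_0+O(a_0^2+\eta)$ on a known curve $v=h(u,\nu)$. Here $h$ is holomorphic and $O(u^2)$ on a fixed neighborhood of the origin. This neighborhood and the implied constants do not depend on $a_0$ or $\eta$.*

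## VI. Reset Phase

We use coordinates adapted to the separatrix of the squeezed load:
$$\xi=\tan\frac\psi4,\qquad\zeta=\frac{\dot\psi-2s\sin(\psi/2)}{1+\xi^2}.$$
For $w=1+(1+i)c(t)$ with $c$ real, (3) becomes
$$\dot\xi=s\xi+\tfrac14(1+\xi^2)^2\zeta,\qquad
\dot\zeta=-s\zeta-\tfrac12\xi(1+\xi^2)\zeta^2+s^2c(t)\chi(\xi),\tag{4}$$
where
$$\chi(\xi)=\frac{1+4\xi-6\xi^2-4\xi^3+\xi^4}{(1+\xi^2)^3}=\sum_{k\ge1}\chi_k\xi^{k-1},\qquad|\chi_k|=k^2.$$
No coefficient vanishes, so one scalar input acts on every Taylor coefficient of a curve.

A *curve of level $N$* is a graph $\zeta=g(\xi,\nu)$, where $g$ is holomorphic in $|\xi|<1/8$, polynomial of degree less than $K$ in $\nu$, and bounded by $e^{-N}$ for $|\nu|\le1$. It also has every lower level.

Below, a *marked point* is a real point of a curve at the true value of $\nu$, with $|\nu|\le\rho$. An input *carries* one marked point to another if the image of the first is within $O(\rho^K)$ of the second. All inputs are collective and open-loop. They, and the new curves, are computed from the old curve and the stated data.

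**Proposition 3 (Flattening).** *There is $t_*\ge1$ such that, for large $N$, an input of duration $t_*$ turns a curve of level $N$ into one of level $3N/2$. A marked point with $|\xi|\le e^{-t_*}/16$ is carried to one with abscissa $e^{st_*}\xi+O(e^{-0.9N})$.*

**Proposition 4 (Stretching).** *Let $a$ be small, $\nu_a=(\log a)^{-2}\ge2\rho$, and $0<\alpha\le1/32$. Let $g$ be holomorphic and bounded by $a/10$ for $|\xi|\le a$, $|\nu|\le\nu_a$. Squeezing for a time $\log(1/(4a))$ turns its graph into a curve of level $\frac12\log(1/a)$. A marked point with $|\xi-4a\alpha|+|\zeta|\le a\alpha$ is carried to one with $\xi\in[\alpha/2,2\alpha]$.*

Flattening pushes the marked point outward. A turn around the separatrix brings it back.

**Proposition 5 (Return).** *Fix $0<\alpha\le1/32$, and let $\eta\le\alpha^2/64$. Consider a curve of level $N\le\ell$, with $N$ large, and a marked point whose abscissa $\xi\in[\alpha/4,1/16]$ is known within $\eta$. An input of duration at most $N/4$ carries it to a marked point with $\xi\in[\alpha/2,2\alpha]$ on a curve of level $N/20$.*

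Choose an integer $\Lambda$ with $(3/2)^\Lambda\ge20K$, and set $\alpha=e^{-2\Lambda t_*}/64$. Choose $N_0$ so large that Propositions 3 and 5 apply from level $N_0$ on. We may also require that, from this level on, $\Lambda$ flattenings send $\xi\in[\alpha/2,2\alpha]$ into $[\alpha/4,1/16]$.

In the new coordinates, the curve of Proposition 2 is a graph $\zeta=O(|\xi|^2+|\nu\xi|)$. Choose a small constant $a\le e^{-2N_0}$, set $a_0=16a\alpha$, and then choose $\eta$ small. Proposition 4 gives a curve of level $N_0$, with a marked point in $[\alpha/2,2\alpha]$.

From level $N$, we repeat the following cycle:

1. Flatten $\Lambda$ times, and regard the outcome as having level $\min(40N,\ell)$.
2. Take a reading to locate the marked point within $\eta$.
3. Apply Proposition 5, reaching level $\min(2N,\ell/20)$.

After $O(\log\ell)$ cycles the level is $\ell/20$. The returns take a total time of at most $(\ell+\ell+\ell/2+\cdots)/4=3\ell/4$.

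A further $\Lambda$ flattenings reach level $K\ell$. We then move the marked point by $O(\rho^K)$ onto the separatrix $\zeta=0$, where $\dot\xi=s\xi$. Squeezing for a time $\ell+O(1)$ takes it along the separatrix to within $\rho$ of the saddle $\psi=2\pi\equiv0$.

The total duration is at most $2\ell$. In the coordinates $(\psi,\dot\psi)$, the field (3) has Lipschitz constant at most $2$. The distance between the true state and the marked point therefore never exceeds $O(\log\ell)\,\rho^Ke^{4\ell}\le\rho^{K-5}$. This also justifies step 2.

**Result 2.** After an amplification, a reset of duration at most $2\ell$ leaves the state within $\rho^{K-5}$ of a point with $|v|\le\rho$ on the local stable manifold $u=h_{\rm st}(v,\nu)$.

## VII. Estimation of the Parameters

A *round* starts with $|p-\hat p|_\infty,|u|,|v|\le\rho$. It first performs an amplification and a reset, only to reach the situation of Result 2. Then, for each $l=1,\dots,2n$, it applies a general gate with $K$-jet
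$$(u,v)\mapsto\big(u-h_{\rm st}(v,\nu)+p_l-\hat p_l,\ v\big).$$
By Proposition 1 this takes bounded time. It gives $u=p_l-\hat p_l+O(\rho^{K-5})$ and $|v|\le2\rho$. An amplification then determines $p_l$ within $\rho^{K-6}$, and a reset follows. These operations last at most $(2n+1)((1+\kappa)K+3)\ell$ in total.

Unless the round is the last one, we then squeeze for a time $K\ell/4$ and update $\hat p$. The state is now within $O(\rho^{1+K/4}+\rho^{K/2-5})$ of the origin. The next round can thus start with $\rho^{K/4}$ in place of $\rho$. A complete round lasts at most $2(2n+1)K\ell$.

For the last round, take
$$\ell=\frac{T}{(2n+1)((1+\kappa)K+13)}.$$
For the earlier rounds, take $(4/K)\ell,(4/K)^2\ell,\dots$, down to a value in $[\ell_0,K\ell_0/4)$, where $\ell_0=\log(1/\rho_0)$. Result 1 initializes the first round. The earlier rounds together last at most $9(2n+1)\ell$, so the schedule fits in $[0,T]$.

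The final error is $O(e^{-(K-6)\ell})$. Since $\lambda\le1+2\kappa$ in our time unit, its exponent is at least
$$\frac{\lambda}{2n+1}\cdot\frac{K-6}{(1+2\kappa)((1+\kappa)K+13)}.$$
There are $O(T)$ readings, and $\dot\psi$ stays bounded, so $\omega=O(\Omega)$. Taking $\kappa$ small and $K$ large gives the following.

**Result 3.** Part (a) of the Theorem holds.

## VIII. Lower Bound

By subdividing $Z$, it suffices to fix $\bar\lambda>\max_Z\lambda$ and $\varepsilon=e^{-\gamma T}$ with $(2n+1)\gamma>\bar\lambda$, and to prove that $\int_Z\pi_T(z,\varepsilon)\,dz\to0$.

In this section $x=(\theta,\omega)\in\mathbb R^2$. Divide $[0,T]$ into $N=\lceil\sqrt T\rceil$ blocks of length $\Delta$, and put $\delta=\exp(-T^{2/3})$. For each block $k$, take a grid of cubes of side $\delta$ in $\mathbb R^{2n+2}$, with an independent uniform shift. The *itinerary* of $z$ is the sequence of cubes containing $(x(k\Delta),q)$, for $0\le k<N$.

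We modify the experiment. During each block, the strategy sees the readings of a fictitious load. That load starts at the center of the current cube, receives the same inputs, and has the true $v_C$.

Each reading changes by $O(Te^{C\Delta}\delta)$, which is smaller than every power of $1/T$. In the bounded model, we use this change as the entire noise. In the Gaussian model, the chain rule shows that the relative entropy between the two laws of the readings tends to zero uniformly. It therefore suffices to study the modified experiment. Once the shifts and the Gaussian samples are fixed, the itinerary determines the input and $\hat q$.

**Proposition 6.** *For fixed shifts and samples, there are at most $e^{\bar\lambda T+o(T)}$ itineraries.*

This alone would bound the exponent by $\lambda/(2n)$. The extra unit comes from area preservation: few initial states are sensitive to a small change of parameters.

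**Proposition 7.** *Fix an input, squares $Q_0,\dots,Q_{N-1}$ of side $\delta$, and parameters with $|q-q'|=O(\varepsilon)$. Consider the initial states whose $q$-trajectory lies in $Q_k$ at each time $k\Delta$, and whose $q'$-trajectory differs from it by more than $\delta/N^2$ at one of these times. They form a set of area at most $\varepsilon e^{o(T)}$, uniformly in the fixed data.*

Fix an integer $L$, and let $e_J$ be the unit vector of the coordinate $J$. Call $z$ *successful* if $|\hat q-q|\le\varepsilon$. Call it *regular* if each $z+3\varepsilon le_J$, $1\le l\le L$, has the same itinerary as $z$.

If $z$ is not regular, induction on the blocks leaves two possibilities.

- Some $(x(k\Delta),q)$ is within $\delta/N^2$ of a face of its cube. The shift of block $k$ is independent of that point, so this has probability $O(1/N)$.
- Under the input of its own itinerary, $z$ is in the set of Proposition 7 for one of the $L$ shifted parameters.

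For a given itinerary, success confines $q$ to a volume of at most $(2\varepsilon)^{2n}$. The successful points of the second kind thus have total volume at most
$$e^{\bar\lambda T+o(T)}\,(2\varepsilon)^{2n}\,L\varepsilon\longrightarrow0.$$

Let $S$ be the set of successful regular points. The $L$ sets $S+3\varepsilon le_J$ are disjoint. Otherwise, two successful points would share an itinerary, and hence an estimate, while their values of $J$ differ by at least $3\varepsilon$. Therefore $\operatorname{vol}S\le(\operatorname{vol}Z+o(1))/L$. We average over the shifts and samples, let $T\to\infty$, and then let $L\to\infty$.

**Result 4.** Part (b) of the Theorem holds.

## IX. Conclusions

In the exact model of [1], with unrestricted communication and computation, learning the inertia and the grasp geometry to accuracy $\varepsilon$ takes time $(2n+1+o(1))\lambda^{-1}\log(1/\varepsilon)$. The leading term is set by the force limit. The noise level determines how fast our strategy spins the load. We have not determined the optimal exponent under a prescribed bound on $\omega$, or for loads moving in three dimensions.

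## Appendix: Proofs of Propositions

### Proof of Proposition 1

*Kicks.* We first drop the amplitude bounds, and let the parameters range over a compact set. Consider families of maps that depend continuously on an index $t$ in a cube. Call such a family *approximable* if it is a limit of families of gates, in $C^\infty$ on compact sets and uniformly in $t$. Within each family of gates, we require the inputs to be bounded, $L^1$-continuous in $t$, and of a common duration. Approximability is preserved by composition and by limits.

The drift $D_h(\psi,\dot\psi)=(\psi+h\dot\psi,\dot\psi)$ is a gate for $h\ge0$. Define the kick $P_g(\psi,\dot\psi)=(\psi,\dot\psi+g)$, where $g$ is a smooth periodic function of $\psi$ that depends on the parameters. Let $\mathcal V$ be the set of $g$ for which $(P_{tg})_{|t|\le1}$ is approximable.

This is a closed vector space. It is invariant under translations of $\psi$, since all forces can be rotated. Short strong pulses show that its complexification contains $\mu^2e^{\pm i\psi}$. For general gates it also contains $1/J$, $b_je^{i\psi}$, and $\bar b_je^{-i\psi}$.

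For a trigonometric polynomial $g\in\mathcal V$,
$$P_{-tg/h}\,D_{h^2}\,P_{tg/h}\to P_{-t^2gg_\psi}\qquad(h\to0).$$
Since $gg_\psi$ has mean zero, its negative is a finite sum of its translates. Both signs are thus available, and $gg_\psi\in\mathcal V$. By polarization, $(g\tilde g)_\psi\in\mathcal V$ for all trigonometric polynomials $g,\tilde g\in\mathcal V$.

This gives $\mu^{2|l|+4j}e^{il\psi}$ for all $l\ne0$ and $j\ge0$. By polynomial approximation in $\mu^4$, it gives $e^{il\psi}$ times any smooth function of $\mu$. The functions $\phi$ of the parameters with $\phi e^{il\psi}\in\mathcal V$ for all $l\neq0$ form an algebra, and the product rule just proved shows that it contains the remaining coordinates. Hence $\mathcal V$ contains every smooth mean-zero function of $\psi$ times every polynomial in $d$. In particular, every polynomial kick is available near $\psi=0$.

*Shears.* The map $P_{-\psi}D_1P_{-\psi}$ is a quarter turn. Together with the linear kicks, it generates $SL_2(\mathbb R)$ as a semigroup. Conjugating kicks by linear maps gives, near the origin, all shears
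$$x\mapsto x+t\,\phi(d)\,(x\wedge e)^je,\tag{5}$$
with $\phi$ a monomial, $e\in\mathbb R^2$, and $j\ge0$.

Powers of linear forms span the polynomials, so the fields in (5) span the divergence-free polynomial fields. Choose a basis among those of degree at most $k$, and compose the corresponding shears. This gives an approximable family $F_t$. By the inverse function theorem, its $k$-jets form a chart of the manifold of jets at the identity.

*Exactness.* Approximate $F_t$ by gates $\Phi_t$ on a small ball of indices. For $X$ near the identity, the map $t\mapsto\Phi_t\circ X$, read in the chart, moves points by less than half the radius. By Brouwer's theorem, its image contains the half ball. The same gates work for nearby $\hat p$, so compactness gives uniformity.

Finally, replace each input $f(t)$ by $h^2f(ht)$, with $h$ small. This restores the amplitude bounds and conjugates the gates by a fixed linear map. Item 1 follows.

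The jets fixing the origin form a Lie group. It is connected, because dilations deform each jet to its linear part. Every compact subset therefore lies in a finite power of any neighborhood of the identity. Item 2 follows.

*Fast expansion.* We use the finite-order Birkhoff normal form at a saddle [18]. There is a $\nu$-dependent area-preserving change of coordinates, fixing the origin, in which squeezing for any time $\Delta$ has the $k$-jet of
$$(ue^{\Delta\Theta},\,ve^{-\Delta\Theta}).$$
Here $\Theta=\Theta(uv,\nu)$ is a polynomial with $\Theta(0,0)=1$. By item 2, this change of coordinates and its inverse cost bounded time.

For $\Delta=\log M$, the jet above is $Y\circ A_M$, where $Y$ has identity linear part and coefficients polynomial in $\Delta$. The lowest-degree nonlinear part of such a jet is divergence-free. Removing it with shears, degree by degree, writes $Y^{-1}$ as a bounded number of shears (5) with $|t|\le\Delta^C$.

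Conjugation by a fixed element of $SL_2(\mathbb R)$ that doubles $e$ multiplies $t$ by $2^{j+1}$. Each of these shears therefore costs time $O(\log\Delta)$. ∎

### Proof of Proposition 2

Put $k=2K+1$, and let $\mathbb D_R$ be the polydisc of radius $R$ in $\mathbb C^3$. Let $\mathcal S$ be the set of holomorphic functions $S(u,V,\nu)$ on $\mathbb D_R$ such that:

- $S$ is a polynomial of degree at most $K$ in $(V,\nu)$;
- all its monomials have total degree at least $k$;
- $|S|\le R^{k-1}$.

Every monomial then has degree at least $K+1$ in $u$. Each $S\in\mathcal S$ generates an area-preserving chart $X_S:(U,V)\mapsto(u,v)$ through
$$U=u+S_V,\qquad v=V+S_u.$$
We maintain a known $S\in\mathcal S$, starting from $S=0$, and describe the state by $(U,V)$.

*One step.* For a small known number $u_0$, put $A(U,V)=(M(U-u_0),V/M)$. Let $\Phi$ be the gate with $k$-jet $A_M$, and write
$$X'=\Phi X_SA^{-1}=(\Phi A^{-1})(AX_SA^{-1}).$$
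The second factor is generated by $S(u_0+u/M,MV,\nu)$.

Suppose first that $u_0=0$. Each monomial of $S$ gains a factor of at most $1/M$, since its degree in $u$ exceeds its degree in $V$. For $M\ge8$, Cauchy's estimates bound the new generating function by $CR^{k-1}/M$ on $\mathbb D_{4R}$, with $C$ independent of $M$ and $R$. The first factor differs from the identity by at most $C_MR^{k+1}$. The $(k-2)$-jet of $X'$ is the identity.

A nonzero $u_0$ perturbs these statements by $O(u_0)$, uniformly in $S$, with constants depending on $M$ and $R$.

By Proposition 1, a gate $E$ of duration $T_{k-2}$ makes the $(k-2)$-jet of $EX'$ exactly the identity. Such gates are holomorphic and uniformly bounded on a neighborhood independent of $M$. The $(k-2)$-jet of $E$ at $X'(0)$ is within $O(u_0)$ of the identity. Taylor's formula thus gives, on $\mathbb D_{3R}$,
$$|EX'-\mathrm{id}|\le R^{k-2}(C/M+C_MR)+O(u_0).$$

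Take the generating function of $EX'$ that vanishes at $u=V=0$. It is bounded on $\mathbb D_{2R}$ by $CR$ times this expression, and its monomials have degree at least $k$. Discard its terms of degree greater than $K$ in $(V,\nu)$, which costs another constant factor. If $M$ is large, then $R$ is small, and then $|u_0|$ is small, the outcome lies in $\mathcal S$. This is the new $S$.

Suppose that $|V|\le2\rho$. The discarded terms then change the chart by $O(\rho^K)$. Applying $E\Phi$ therefore changes the coordinates of the state by
$$U^+=M(U-u_0)+O(\rho^K),\qquad V^+=V/M+O(\rho^K).\tag{6}$$
We also take $M$ so large that the step lasts at most $(1+\kappa)\log M$.

*Feedback.* Let $u_0$ be the reading of $\psi$. If $|U|\le3M\eta$ and $|V|\le2\rho$, then $\psi=U+O(\eta^2+\rho)$, so $|U-u_0|\le2\eta$. By (6), both bounds persist. After $j$ steps, (6) gives
$$u_{\rm initial}=\sum_{l<j}M^{-l}u_0^{(l)}+O(M^{-j}+\rho^K).$$
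Take $j=\lceil K\ell/\log M\rceil$.

Finish with one more step, in which $u_0$ is the reading minus $a_0/M$. Then $U=a_0+O(\eta)$ and $V=O(\rho^K)$. The claim holds with $h(u,\nu)=S_u(u,0,\nu)$. ∎

### Proof of Proposition 3

Put $\delta=e^{-N}$, and write $g=\sum_{k\ge1}g_k(\nu)\xi^{k-1}$, so that $|g_k|\le8^k\delta$.

*A moment problem.* We claim that there is $C_1>1$, depending only on $K$, with the following property. For every $L\ge1$ there is a real $c$ on $[0,1]$, with $|c|\le C_1^L\delta$, such that
$$g_k(\nu)+s^2\chi_k\int_0^1c(t)e^{kst}\,dt\quad\text{is divisible by }\nu^K\quad(1\le k\le L).\tag{7}$$

Let $h=1/(KL)$, let $c=c_l$ on $[lh,(l+1)h)$, and put $P(z)=\sum_{l<KL}c_lz^l$. With $z=e^{hks}$, the integral equals $P(z)(z-1)/(ks)$. Thus (7) asks that $P$ interpolate
$$\phi_k(z)=-\frac{k\,g_k(s-1)}{s\chi_k(z-1)},\qquad s=\frac{\log z}{hk},$$
with multiplicity $K$ at $z_k=e^{hk}$. On the disc $|z-z_k|\le h/4$ we have $|s-1|\le1/3$, so $|\phi_k|\le C8^L\delta/h$.

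Put $Q(z)=\prod_k(z-z_k)^K$. Hermite's formula gives the real polynomial
$$P(z)=\sum_k\frac1{2\pi i}\oint_{|t-z_k|=h/4}\phi_k(t)\,\frac{Q(t)-Q(z)}{(t-z)Q(t)}\,dt.$$
The nodes are at least $h$ apart. Hence, on the $k$-th circle,
$$|Q(t)|^{1/K}\ge\frac h4\Big(\frac h2\Big)^{L-1}(k-1)!\,(L-k)!\ge\Big(\frac h4\Big)^L(L-1)!\ge C^{-L}.$$
The coefficients of $(Q(t)-Q(z))/(t-z)$ are at most $C^L$. This proves the claim.

*The nonlinear flow.* Take $L=\lfloor N/(10\log C_1)\rfloor$, so that $|c|\le\delta^{0.9}$. Choose $t_*\ge1$, independent of $N$, with $(2e^{-t_*})^L\le\delta$ for large $N$. Set $c=0$ after time $1$.

Start from $(\xi_0,g(\xi_0,\nu))$, with complex $|\xi_0|\le e^{-t_*}/4$ and $|\nu|\le1/(10t_*)$. By (4) and Gronwall's inequality, $\xi(t)=e^{st}\xi_0+O(\delta^{0.9})$ and $\zeta(t)=O(\delta^{0.9})$ on $[0,t_*]$. Substituting these back gives $\zeta(t_*)=e^{-st_*}H+O(\delta^{1.8})$, where
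$$H(\xi_0,\nu)=g(\xi_0,\nu)+s^2\int_0^1c(t)e^{st}\chi(e^{st}\xi_0)\,dt.$$

The function $H$ is holomorphic and $O(\delta^{0.9})$ on the larger disc $|\xi_0|<1/8$. Write $H=H_1+\nu^KH_2$, with $H_1$ of degree less than $K$ in $\nu$. By (7), $H_1$ is divisible by $\xi_0^L$. The Schwarz lemma gives $H_1=O(\delta^{1.9})$ for $|\xi_0|\le e^{-t_*}/4$.

By Rouché's theorem, the image of the curve contains a holomorphic graph over $|\xi|<1/8$. It has the form $O(\delta^{1.8})+\nu^KO(\delta^{0.9})$, with both terms holomorphic. Its Taylor polynomial of degree $K-1$ in $\nu$ has level $3N/2$ for large $N$. The truncation moves the marked point by $O(\rho^K)$. ∎

### Proof of Proposition 4

Take $c=0$ in (4), and start from a point $(\xi_0,\zeta_0)$ of the complex graph. While $|\xi|\le1/2$, we have $|\zeta(t)|\le|\zeta_0|e^{-t/2}$. Integrating the equation for $e^{-st}\xi$ then gives
$$|e^{-st}\xi(t)-\xi_0|\le|\zeta_0|\le a/10.$$
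Up to time $t_1=\log(1/(4a))$ we have $|\nu|t\le1/10$. Hence $|\xi|<1/3$, and the estimates hold throughout.

If $|\xi|\le1/8$, then $|e^{-st_1}\xi|<0.6a$. By Rouché's theorem, the image contains a holomorphic graph over this disc, bounded by $a/10$. Its Taylor polynomial in $\nu$ is at most $Ka\nu_a^{-K}\le\sqrt a$ for $|\nu|\le1$. The remainder at the true $\nu$ is at most $a(\rho/\nu_a)^K\le\rho^K$.

The marked point ends with $\xi\in e^{\nu t_1}[3\alpha/4,5\alpha/4]\subset[\alpha/2,2\alpha]$. ∎

### Proof of Proposition 5

Let $\hat\xi$ be the estimate of the abscissa, and put $a=e^{-N/10}$. Parametrize part of the curve by $\xi=\hat\xi/(1+z)$, with complex $|z|\le1/4$ and $|\nu|\le\nu_{a/8}=O(N^{-2})$. The marked point has $|z|\le4\eta/\alpha\le\alpha/16$.

Squeeze for the time $t_1=\log(1/(a\hat\xi))\le N/9$. On the separatrix, the solution is $\psi=4\arctan(e^{st}\xi)$. The argument of $e^{st}\xi$ is at most $0.3$ in absolute value, so $|\operatorname{Im}\psi|<0.7$. The field is $2$-Lipschitz for $|\operatorname{Im}\psi|\le1$. Our curve therefore stays within $O(e^{-N+2t_1})=o(a/N)$ of these solutions. Modulo $2\pi$, it ends at
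$$(\psi,\dot\psi)=4a(1+z)(-1,1)+O(a/N).$$

Next apply $w=-1+ic_0$, with $c_0=-4a+2a\alpha$, for a time $\pi/2$. Up to errors $O(a/N)$, the equation is $\ddot\psi=-\psi+c_0$. This gives $(\psi,\dot\psi)=(4az+2a\alpha)(1,1)+O(a/N)$, that is,
$$\xi=a(z+\alpha/2)+O(a/N),\qquad\zeta=O(a/N).$$

By Rouché's theorem, this curve contains a graph over $|\xi|\le a/8$. For large $N$, the graph and its marked point satisfy Proposition 4 with $a/8$ in place of $a$. The new level is at least $N/20$. The total duration is at most $N/9+N/10+O(1)\le N/4$. ∎

### Proof of Proposition 6

For any admissible input, the derivatives of order $j\ge1$ of a block map with respect to $(x,q)$ are bounded by $e^{C_j\Delta}$. On a cube, the map is therefore within $\delta$ of its linearization.

Each column of the $2\times(2n+2)$ derivative of $x$ has the form $(Y,\dot Y)$, where
$$\ddot Y=c(t)Y+g(t),\qquad|c|\le\bar\lambda^2,\quad|g|\le C.$$
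The function $c$ is the same for all columns. Differentiating $(\bar\lambda^2Y^2+\dot Y^2)^{1/2}$ shows that each column is $O(e^{\bar\lambda t})$. For two columns,
$$\frac d{dt}(Y_1\dot Y_2-Y_2\dot Y_1)=Y_1g_2-Y_2g_1,$$
so the $2\times2$ minors are also $O(e^{\bar\lambda t})$.

In the $x$-plane, the linearized image of a cube is thus a convex polygon of area $O(e^{\bar\lambda\Delta}\delta^2)$ and perimeter $O(e^{\bar\lambda\Delta}\delta)$. Since $q$ is unchanged, the true image meets $O(e^{\bar\lambda\Delta})$ cubes of the next grid.

The itinerary up to a block determines the input in that block. The number of itineraries is hence at most $C\delta^{-2n-2}(Ce^{\bar\lambda\Delta})^N=e^{\bar\lambda T+o(T)}$. ∎

### Proof of Proposition 7

Let $\Phi_k$ and $\Phi_k'$ be the block maps for $q$ and $q'$. They preserve area. Let $B_k$ be the disc of radius $2\delta$ with the same center as $Q_k$.

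*Covering a line.* Fix a starting index $j$ and a line. Consider the points of the line whose $\Phi$-orbit from index $j$ stays in the discs $B_k$. We claim that they can be covered by $e^{o(T)}$ segments, all of whose iterates have length at most $\delta/(2N^3)$. The argument is Yomdin's [17].

Fix an integer $D\ge2$. We maintain segments, affinely parametrized by $[0,1]$, whose iterates so far have derivatives of orders $1,\dots,D$ bounded by $\delta$. Four segments suffice initially.

The next iterate of a segment has $D$-th derivative at most $2e^{C_1\Delta}\delta$, since the other terms of the chain rule contain $\delta^2$. Cut the segment into $\lceil(2e^{C_1\Delta})^{1/D}\rceil$ equal parts and reparametrize. On each part, the iterate is within $\delta$ in $C^D$ of a polynomial of degree less than $D$.

Keep the at most $D$ intervals on which this polynomial is within $3\delta$ of the center of the next disc. After another reparametrization, Markov's inequality for polynomials bounds all the derivatives by $O_D(\delta)$. A further $O_D(1)$ cuts restore the bound $\delta$. The bounds for earlier iterates survive these restrictions.

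At the end, cut each segment into $2N^3$ parts. The total number is $e^{C_1T/D+o(T)}$. As $D$ is arbitrary, the claim follows.

Put $h=\varepsilon e^{C\Delta}$. Suppose that an orbit stays in the discs, and separates by more than $\delta/(2N^3)$ from an orbit starting within $h$ of it on the same line. It must then start within $h$ of an endpoint of a covering segment. By Fubini's theorem, for horizontal or vertical lines, these starting points form a set $E_j$ of area at most $\varepsilon e^{o(T)}$.

*Changing the parameter.* Let $O_j$ be the orbit of $x(0)$ that uses $\Phi'$ in the first $j$ blocks and $\Phi$ afterwards. The orbits $O_{j-1}$ and $O_j$ agree before index $j$. At index $j$ they equal $y$ and $y+e(y)$, where $\mathrm{id}+e=\Phi_{j-1}'\Phi_{j-1}^{-1}$ and $\|e\|_{C^1}\le h$. Insert between them the orbit that passes through $y+(e_1(y),0)$ at index $j$.

This gives a chain of fewer than $2N$ links from the $q$-orbit to the $q'$-orbit. Each link is a horizontal or vertical displacement of size at most $h$. If the two ends separate by more than $\delta/N^2$, there is a first link whose members separate by more than $\delta/(2N^3)$.

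The earlier member of this link stays within $\delta/N^2$ of the $q$-orbit, and hence in the discs. At the index $j$ of the link, it therefore lies in $E_j$. Its position there is the image of $x(0)$ under a diffeomorphism with Jacobian at least $1/2$. Summing over the links bounds the area by $4N\varepsilon e^{o(T)}=\varepsilon e^{o(T)}$. ∎
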